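\documentclass[a4paper,11pt]{article}
\usepackage[margin=1.0in]{geometry}
\usepackage{amsmath,amsthm,amsfonts}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}

\def\c{{\mathbf{c}}}
\def\e{{\mathbf{e}}}
\def\f{{\mathbf{f}}}
\def\g{{\mathbf{g}}}
\def\p{{\mathbf{p}}}
\def\q{{\mathbf{q}}}
\def\s{{\mathbf{s}}}
\def\u{{\mathbf{u}}}
\def\w{{\mathbf{w}}}
\def\x{{\mathbf{x}}}
\def\y{{\mathbf{y}}}
\def\z{{\mathbf{z}}}
\def\Q{{\mathbf{Q}}}
\def\E{{\mathbb{E}}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\mK}{\mathcal{K}}
\newcommand{\mF}{\mathcal{F}}
\newcommand{\mD}{\mathcal{D}}
\newcommand{\mE}{\mathcal{E}}
\newcommand{\ball}{\mathcal{B}}
\newcommand{\oracle}{\mathcal{O}_{\mK}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\areg}{\alpha\textrm{-regret}}

\title{A Short Proof for Online Linear Optimization\\ with Approximation Algorithms}
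\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider \textit{online linear optimization} when the only access to the feasible actions is an $\alpha$-approximation algorithm. Garber showed that over $T$ rounds one can achieve $\alpha$-regret $O(T^{-1/3})$ with an average of $O(\log T)$ oracle calls per round, as one point on a general trade-off. Hazan, Hu, Li and Li improved the regret to $O(T^{-1/2})$. We give a short proof of Garber's full trade-off, with the same constants in the regret bound, which also yields the improved rate. The algorithm forecasts the next loss vector and plays the oracle's answer to the forecast. Its analysis consists of one volume argument, the minimax theorem, and gradient descent on a Euclidean ball. No infeasible projections are needed. Garber's bandit theorem follows in a few more lines.
\end{abstract}

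\section{Introduction}

In \textit{Online Linear Optimization} \cite{KV05}, a player picks an action from a set $\mK\subset\reals^d$ on each of $T$ rounds, and then pays (or earns) its inner product with a vector chosen by an adversary. For many natural sets, such as the tours of a metric space or the vertex covers of a graph, even offline linear optimization is NP-hard, but an $\alpha$-approximation algorithm is available. The appropriate benchmark is then $\alpha$ times the value of the best fixed action. The player's average shortfall from this benchmark is called the $\alpha$\textit{-regret}.

Kakade, Kalai and Ligett \cite{KKL} showed that black-box access to the approximation algorithm suffices for $\alpha$-regret $O(T^{-1/2})$, at a cost of $O(T)$ calls per round. The main theorem of Garber \cite[Theorem 1]{Garber} reduces this cost. Let $R$ and $F$ bound the norms of the actions and of the adversary's vectors. For every $\eta>0$ and $\epsilon\in(0,(\alpha+2)R]$, that theorem provides an algorithm with
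\begin{equation}\label{eq:regret}
\E[\areg]\le \frac{\alpha^2R^2}{T\eta}+\frac{\eta F^2}{2}+3F\epsilon,
\end{equation}
whose average number of oracle calls per round is
\begin{equation}\label{eq:calls}
O\left(\left(1+\frac{\eta\alpha RF+\eta^2F^2}{\epsilon^2}\right)d^2\ln\frac{(\alpha+1)R}{\epsilon}\right).
\end{equation}
Hazan, Hu, Li and Li \cite{HHLL} later obtained $\alpha$-regret $O(T^{-1/2})$ with $O(\log T)$ calls per round. Their mirror descent argument is the simplest earlier proof that we know of.

Our contribution is a simpler proof of Garber's guarantee. Like \cite{HHLL}, we obtain it with a different algorithm. Ours takes the same parameters as Garber's and uses the same oracle. It satisfies \eqref{eq:regret} for both losses and payoffs, and it satisfies \eqref{eq:calls} on every round, without the first factor. It therefore also attains the dependence on $T$ first achieved in \cite{HHLL}; see Table \ref{table}.

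The earlier proofs first decide which point they would like to play, and then work to find a mixture of feasible actions that dominates it. We instead choose the \textit{input} of the oracle. On round $t$ we draw a forecast $\c_t$ of the loss vector $\f_t$ and play the oracle's answer $\s_t$ to $\c_t$, which is automatically feasible. For any $\x\in\mK$ and any vector $\y_t$,
\[
(\s_t-\alpha\x)\cdot\f_t=(\s_t-\alpha\x)\cdot\c_t+(\s_t-\y_t)\cdot(\f_t-\c_t)+(\y_t-\alpha\x)\cdot(\f_t-\c_t).
\]
The first term is non-positive by the approximation guarantee. The second does not involve $\x$, and one run of the Ellipsoid method finds a distribution for $\c_t$ that makes it small in expectation. The third sums to the ordinary regret of the sequence $\y_t$ against the forecast errors. Since $\y_t$ never has to be played or dominated, it can be produced by gradient descent on a ball.

\begin{table}[h]
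\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|}\hline
Reference & $\alpha$-regret & oracle calls per round\\ \hline
Kakade, Kalai and Ligett \cite{KKL} & $T^{-1/2}$ & $T$\\ \hline
Garber \cite{Garber} & $T^{-1/3}$ & $\log T$ (average)\\ \hline
Garber \cite{Garber} & $T^{-1/2}$ & $\sqrt{T}\log T$ (average)\\ \hline
Hazan, Hu, Li and Li \cite{HHLL} & $T^{-1/2}$ & $\log T$\\ \hline
This paper (Theorem \ref{thm:main}) & $T^{-1/2}$ & $\log T$\\ \hline
\end{tabular}
\caption{Guarantees with full information, as functions of $T$ alone.}\label{table}
\end{table}

\subsection{Additional related work}

Our ingredients come from the literature on forecasting. Obtaining low regret by responding to calibrated forecasts goes back to Foster and Vohra \cite{FV}. Noarov, Ramalingam, Roth and Xie \cite{NRRX} developed an efficient version for combinatorial action sets. In the response-based approachability of Bernstein and Shimkin \cite{BS}, a response to an auxiliary move of the adversary likewise replaces a projection.

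The closest work in method is that of Farina and Perdomo \cite{FP}. They combine an online learner over test functions with an \textit{expected variational inequality} to produce forecasts, and minimize regret by playing exact best responses to them. Our algorithm follows their template. What we add is the observation that an approximate response suffices for $\alpha$-regret, with the tests $\c\mapsto\oracle(\c)-\y$ indexed by a ball, and that this removes the need for the projections of \cite{KKL,Garber,HHLL}.

Lemma \ref{lem:forecast} below solves an expected variational inequality, and it is also known. It is a form of the accuracy certificates of Nemirovski, Onn and Rothblum \cite{NOR}; see also Zhang et al.\ \cite{EVI} and the use of the Ellipsoid method by Papadimitriou and Roughgarden \cite{PR}. We prove it in full and rely on no result from the papers mentioned so far.

\subsection{Organization of the paper}

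Section \ref{sec:prelim} fixes the model, recalls the textbook tools that we use, and describes the steps of the earlier proofs that we avoid. Section \ref{sec:forecast} constructs the forecasts. Section \ref{sec:algs} proves the main theorem and its bandit counterpart.

\section{Preliminaries}\label{sec:prelim}

\subsection{Online linear optimization with approximation oracles}

The model is that of \cite{Garber}. The actions form a compact set $\mK\subset\reals^d_+$, and the loss or payoff vectors form a compact set $\mF\subset\reals^d_+$. For some $R,F,C>0$, all $\x\in\mK$ and $\f\in\mF$ satisfy $\|\x\|\le R$, $\|\f\|\le F$ and $\x\cdot\f\le C$, where the norm is Euclidean.

A factor $\alpha\ge1$ indicates losses, and then we set $\sigma=1$. A factor $0<\alpha<1$ indicates payoffs, and then we set $\sigma=-1$. In both cases the approximation oracle is a map $\oracle:\reals^d_+\to\mK$ such that
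\begin{equation}\label{eq:oracle}
\forall\c\in\reals^d_+,\ \x\in\mK:\qquad \sigma(\oracle(\c)-\alpha\x)\cdot\c\le0.
\end{equation}
The adversary fixes $\f_1,\dots,\f_T\in\mF$ before the game. On round $t$ the player chooses $\s_t\in\mK$, possibly at random, and
\[
\areg:=\max_{\x\in\mK}\frac1T\sum_{t=1}^T\sigma(\s_t-\alpha\x)\cdot\f_t.
\]
With \textit{full information} the player sees $\f_t$ at the end of round $t$. With \textit{bandit feedback} the player sees only the loss or payoff of the action played.

\subsection{Additional notation}

We write $\ball(r)$ for the closed ball of radius $r$ about the origin, and $\Pi(\y)=\y/\max\{1,\|\y\|/(\alpha R)\}$ for the projection onto $\ball(\alpha R)$. The coordinate-wise positive part of $\w$ is $\w^+$. Forecasts will lie in the convex set
\[
\mD:=\reals^d_+\cap\ball(F)\supseteq\mF,
\]
whose volume is $2^{-d}\vol(\ball(F))$. Any $\f,\c\in\mD$ have $\f\cdot\c\ge0$, and hence
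\begin{equation}\label{eq:diam}
\|\f-\c\|^2\le2F^2.
\end{equation}

\subsection{Basic algorithmic tools and the projection approach}

\subsubsection{Two classical facts}

\begin{fact}[Ellipsoid step; {\cite[Lemma 2.3]{Bubeck}}]\label{fact:ell}
Given an ellipsoid $\mE\subset\reals^d$ with center $\p$ and a vector $\w\ne0$, an explicit formula gives an ellipsoid that contains $\{\f\in\mE:\w\cdot(\f-\p)\ge0\}$ and has volume at most $e^{-1/(2d)}\vol(\mE)$.
\end{fact}

\begin{fact}[Minimax theorem; see \cite{Sion}]\label{fact:minimax}
If $A,B$ are non-empty compact convex subsets of Euclidean spaces and $h$ is affine in each argument, then $\min_{a\in A}\max_{b\in B}h(a,b)=\max_{b\in B}\min_{a\in A}h(a,b)$.
\end{fact}

\subsubsection{Online gradient descent on a ball}

\begin{lemma}[Zinkevich \cite{Zinkevich}]\label{lem:ogd}
Let $\eta>0$ and $\e_1,\dots,\e_T\in\reals^d$. Set $\y_1=0$ and $\y_{t+1}=\Pi(\y_t-\frac\eta2\e_t)$. Then every $\z\in\ball(\alpha R)$ satisfies
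\[
\sum_{t=1}^T(\y_t-\z)\cdot\e_t\le\frac{\alpha^2R^2}{\eta}+\frac\eta4\sum_{t=1}^T\|\e_t\|^2.
\]
\end{lemma}

\begin{proof}
Projection does not increase the distance to $\z$, so
\[
\|\y_{t+1}-\z\|^2\le\|\y_t-\z\|^2-\eta(\y_t-\z)\cdot\e_t+\tfrac{\eta^2}{4}\|\e_t\|^2.
\]
Sum over $t$, divide by $\eta$, and use $\|\y_1-\z\|\le\alpha R$.
\end{proof}

\subsubsection{The projection approach}

This subsection is only for comparison. The descent algorithms of \cite{KKL,Garber,HHLL} take steps along the vectors $\f_t$ themselves. After each step they need an \textit{infeasible projection}: a new point that is essentially no farther than the old one from any point of $\alpha\mK$, and that is nearly dominated by a mixture of feasible actions.

To compute it, Garber extends the oracle to inputs of arbitrary sign and builds a separation-or-decomposition procedure from the Ellipsoid method. He calls this procedure inside a second loop that moves the point, and amortizes the length of that loop over the game.

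Hazan et al.\ merge the two loops, so that the point moves while the cuts are being made. In addition to the descent, volume and duality arguments, they must then show three things: that the moves form an infeasible projection, that old cuts remain valid after later moves, and that the moving point stays bounded so that the loop ends. The second of these uses their condition of pairwise non-negative inner products.

The proof below keeps only the descent, volume and duality arguments. The point $\y_t$ stays fixed while the cuts are made, and the number of cuts is set in advance.

\section{Oracle-efficient Computation of Forecasts}\label{sec:forecast}

Given any bounded map $\g$ on $\mD$, Algorithm \ref{alg:forecast} finds a random forecast $\c$ for which $\g(\c)\cdot(\f-\c)$ is small in expectation, whatever the outcome $\f\in\mD$. The map need not be continuous, and the approximation guarantee plays no role here.

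\begin{algorithm}[H]
\caption{Forecast}\label{alg:forecast}
\begin{algorithmic}[1]
\STATE input: a map $\g:\mD\to\ball(G)$, tolerance $\epsilon>0$
\STATE $\mE_0\gets\ball(F)$, \quad $I\gets\emptyset$, \quad $N\gets\lfloor2d^2\ln(2+2G/\epsilon)\rfloor+1$
\FOR{$i=1,\dots,N$}
\STATE $\p_i\gets$ the center of $\mE_{i-1}$
\IF{$\p_i\in\mD$}
\STATE $\w_i\gets\g(\p_i)$ and add $i$ to $I$; if $\w_i=0$, return the point mass at $\p_i$
\ELSE
\STATE $\w_i\gets$ a vector with $\w_i\cdot(\f-\p_i)>0$ for all $\f\in\mD$\label{line:sep}
\ENDIF
\STATE $\mE_i\gets$ the ellipsoid given by Fact \ref{fact:ell} for $\mE_{i-1}$ and $\w_i$
\ENDFOR
\RETURN a distribution $a=(a_i)_{i\in I}$ on the points $\p_i$ that minimizes, to within $F\epsilon$,
\[
\Phi(a):=\max_{\f\in\mD}\sum_{i\in I}a_i\w_i\cdot(\f-\p_i)=F\Big\|\Big(\sum_{i\in I}a_i\w_i\Big)^+\Big\|-\sum_{i\in I}a_i\w_i\cdot\p_i
\]
\end{algorithmic}
\end{algorithm}

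In line \ref{line:sep}, take the $j$th standard basis vector if some coordinate $j$ of $\p_i$ is negative, and take $-\p_i$ otherwise. The set $I$ is non-empty because $\p_1=0\in\mD$. The last line is an explicit convex program in at most $N$ variables. It needs no further values of $\g$, and standard methods solve it with a number of arithmetic operations polynomial in $N$.

\begin{lemma}\label{lem:forecast}
Algorithm \ref{alg:forecast} evaluates $\g$ at no more than $N$ points of $\mD$, and returns a distribution $\mu$ on these points such that
\[
\forall\f\in\mD:\qquad\E_{\c\sim\mu}\left[\g(\c)\cdot(\f-\c)\right]\le3F\epsilon.
\]
\end{lemma}

\begin{proof}
If the algorithm returns early, the expectation is zero. Otherwise put $\theta=\epsilon/(G+\epsilon)$. Since $N>2d^2\ln(2/\theta)$, Fact \ref{fact:ell} gives
\[
\vol(\mE_N)<(\theta/2)^d\,\vol(\ball(F))=\theta^d\,\vol(\mD).
\]
Fix $\f\in\mD$. The set $(1-\theta)\f+\theta\mD$ lies in $\mD\subseteq\mE_0$ and has volume $\theta^d\vol(\mD)$. It therefore contains a point $\f'=(1-\theta)\f+\theta\u$, with $\u\in\mD$, that is outside $\mE_N$. At the first step $i$ with $\f'\notin\mE_i$ we have $\w_i\cdot(\f'-\p_i)<0$. The vectors of line \ref{line:sep} cut off no point of $\mD$, so $i\in I$. By \eqref{eq:diam},
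\[
\w_i\cdot(\f-\p_i)<\w_i\cdot(\f-\f')=\theta\,\w_i\cdot(\f-\u)\le\sqrt2\,\theta GF\le\sqrt2F\epsilon.
\]
Such an $i\in I$ exists for every $\f\in\mD$, so Fact \ref{fact:minimax} yields
\[
\min_a\Phi(a)=\max_{\f\in\mD}\min_{i\in I}\w_i\cdot(\f-\p_i)\le\sqrt2F\epsilon.
\]
The returned distribution thus has $\Phi(a)\le(\sqrt2+1)F\epsilon\le3F\epsilon$, which is the claim.
\end{proof}

\paragraph{Remark on the choice of cutting plane method.} One may instead start from $\mD$ and always cut through the centroid of what remains. Each cut then keeps at most a $1-1/e$ fraction of the volume \cite{Grunbaum}, so the same proof needs only $O(d\ln(2+G/\epsilon))$ evaluations. This matches the dependence on $d$ in \cite{HHLL}, where centroids are also used. We use ellipsoids because their centers are easy to compute.

\section{Efficient Algorithms for the Full Information and Bandit Settings}\label{sec:algs}

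\subsection{Algorithm for the full information setting}

\begin{algorithm}[H]
\caption{Responding to Forecasts}\label{alg:main}
\begin{algorithmic}[1]
\STATE input: $\eta>0$, $\epsilon>0$
\STATE $\y_1\gets0$
\FOR{$t=1,\dots,T$}
\STATE $\mu_t\gets$ output of Algorithm \ref{alg:forecast} for $\g_t(\c):=\sigma(\oracle(\c)-\y_t)$, $G=(\alpha+1)R$ and $\epsilon$
\STATE draw $\c_t\sim\mu_t$ and let $\s_t=\oracle(\c_t)$, an answer already obtained in computing $\mu_t$
\STATE play $\s_t$, observe $\f_t$, and set $\e_t\gets\sigma(\f_t-\c_t)$\label{line:play}
\STATE $\y_{t+1}\gets\Pi(\y_t-\frac\eta2\e_t)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Main Theorem]\label{thm:main}
For all $\alpha,\eta,\epsilon>0$ and all $\f_1,\dots,\f_T\in\mF$, Algorithm \ref{alg:main} satisfies
\[
\E[\areg]\le\frac{\alpha^2R^2}{T\eta}+\frac{\eta F^2}{2}+3F\epsilon,
\]
and the number of oracle calls that it makes on each round is at most
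\[
K(\epsilon):=1+2d^2\ln\left(2+\frac{2(\alpha+1)R}{\epsilon}\right).
\]
In particular, for $T\ge2$, the choice $\eta=\alpha RT^{-2/3}/F$, $\epsilon=\alpha RT^{-1/3}$ gives expected $\alpha$-regret $O(\alpha RFT^{-1/3})$, and the choice $\eta=\alpha RT^{-1/2}/F$, $\epsilon=\alpha RT^{-1/2}$ gives $O(\alpha RFT^{-1/2})$. In both cases $K(\epsilon)=O\left(d^2\ln\left(\frac{\alpha+1}{\alpha}T\right)\right)$.
\end{theorem}

\begin{proof}
Since $\|\y_t\|\le\alpha R$, the map $\g_t$ takes values in $\ball((\alpha+1)R)$. Each evaluation costs one oracle call, so Lemma \ref{lem:forecast} gives the bound on the number of calls.

For the regret, write for any $\x\in\mK$
\begin{equation}\label{eq:split}
\sigma(\s_t-\alpha\x)\cdot\f_t=\sigma(\s_t-\alpha\x)\cdot\c_t+\g_t(\c_t)\cdot(\f_t-\c_t)+(\y_t-\alpha\x)\cdot\sigma(\f_t-\c_t).
\end{equation}
The first term is at most zero by \eqref{eq:oracle}. To the sum of the third terms apply Lemma \ref{lem:ogd} with $\z=\alpha\x$, noting that $\|\e_t\|^2\le2F^2$ by \eqref{eq:diam}. The resulting bound does not depend on $\x$, so
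\[
T\cdot\areg\le\sum_{t=1}^T\g_t(\c_t)\cdot(\f_t-\c_t)+\frac{\alpha^2R^2}{\eta}+\frac{T\eta F^2}{2}.
\]
Conditioned on the first $t-1$ rounds, $\g_t$ and $\f_t\in\mD$ are fixed and $\c_t\sim\mu_t$. By Lemma \ref{lem:forecast}, each term of the remaining sum has expectation at most $3F\epsilon$. Dividing by $T$ proves the regret bound, and the two special cases follow by substitution.
\end{proof}

Theorem \ref{thm:main} gives Garber's guarantee over its whole range of parameters. The regret bound is exactly \eqref{eq:regret}, and
\[
K(\epsilon)\le7d^2\max\left\{1,\ \ln\frac{(\alpha+1)R}{\epsilon}\right\},
\]
which is \eqref{eq:calls} without its first factor.\footnote{The logarithm in \eqref{eq:calls} must be read as bounded below by a positive constant, since it is negative for $\epsilon>(\alpha+1)R$. This matters only when $\epsilon>R/3$, where any fixed action already has $\alpha$-regret at most $RF\le3F\epsilon$.}

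\subsection{Algorithm for the bandit information setting}

This subsection is not needed for the main theorem. It shows that the same argument recovers \cite[Theorem 2]{Garber}, through the usual reduction by exploration \cite{AK,KKL}. As in that theorem, we are given a \textit{barycentric spanner} with parameter $\beta$. This means actions $\q_1,\dots,\q_d\in\mK$ such that $\Q=\sum_i\q_i\q_i^\top$ is invertible and $\|\Q^{-1}\q_i\|\le\beta$ for all $i$. Every $\f\in\mF$ satisfies
\begin{equation}\label{eq:span}
\f=\sum_{i=1}^d(\q_i\cdot\f)\,\Q^{-1}\q_i,
\end{equation}
and hence $\|\f\|\le dC\beta$. Decreasing $F$ if necessary, we assume that $F\le dC\beta$.

The bandit algorithm has an extra parameter $\gamma\in(0,1)$ and differs from Algorithm \ref{alg:main} only in line \ref{line:play}. With probability $\gamma$, independently of the past and of $\c_t$, it plays a uniformly random $\q_i$ and sets $\hat\f_t=\frac d\gamma(\q_i\cdot\f_t)\Q^{-1}\q_i$. Otherwise it plays $\s_t$ and sets $\hat\f_t=0$. In both cases it sets $\e_t=\sigma(\hat\f_t-\c_t)$.

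\begin{theorem}\label{thm:bandit}
For all $\eta,\epsilon>0$ and $\gamma\in(0,1)$, the bandit algorithm makes at most $K(\epsilon)$ oracle calls on each round and satisfies
\[
\E[\areg]\le\frac{\alpha^2R^2}{T\eta}+\frac{\eta d^2C^2\beta^2}{2\gamma}+3F\epsilon+\gamma C.
\]
For $T\ge2$, $\eta=\frac{\alpha R}{\beta dC}T^{-2/3}$, $\epsilon=\alpha RT^{-1/3}$ and $\gamma=T^{-1/3}$, this is $O\left((\alpha\beta dCR+\alpha RF+C)T^{-1/3}\right)$.
\end{theorem}

\begin{proof}
The number of calls is bounded as before. Conditioned on the past and on $\c_t$, we have $\E[\hat\f_t]=\f_t$ by \eqref{eq:span}, and $\E\|\hat\f_t\|^2\le(dC\beta)^2/\gamma$. Under the same conditioning, therefore,
\[
\E[\e_t]=\sigma(\f_t-\c_t),\qquad
\E\|\e_t\|^2=\E\|\hat\f_t\|^2-2\f_t\cdot\c_t+\|\c_t\|^2\le\frac{2(dC\beta)^2}{\gamma}.
\]
Apply \eqref{eq:split} to a best action $\x$ in hindsight, which is not random. The first two terms together still have expectation at most $3F\epsilon$. The third has the same expectation as $(\y_t-\alpha\x)\cdot\e_t$, so by Lemma \ref{lem:ogd} its expected sum over $t$ is at most $\alpha^2R^2/\eta+T\eta(dC\beta)^2/(2\gamma)$. Finally, on each round the action played differs from $\s_t$ with probability at most $\gamma$, and this changes the loss or payoff by at most $C$. Add these contributions and divide by $T$.
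\end{proof}

\section{Open Problems}

Our argument leaves two questions unanswered. The first, recalled in \cite{HHLL}, is whether $\alpha$-regret $O(T^{-1/2})$ can be attained efficiently with a number of calls per round that does not grow with $T$. The second, from \cite{Garber}, is whether $\tilde O(T^{-1/2})$ can be attained under bandit feedback with polylogarithmically many calls per round.

\begin{thebibliography}{99}
\small

\bibitem{AK} B.~Awerbuch and R.~Kleinberg. Adaptive routing with end-to-end feedback: distributed learning and geometric approaches. In \textit{STOC}, 2004.

\bibitem{BS} A.~Bernstein and N.~Shimkin. Response-based approachability with applications to generalized no-regret problems. \textit{Journal of Machine Learning Research}, 16, 2015. arXiv:1312.7658.

\bibitem{Bubeck} S.~Bubeck. Convex optimization: algorithms and complexity. \textit{Foundations and Trends in Machine Learning}, 8(3--4), 2015.

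\bibitem{FP} G.~Farina and J.~C.~Perdomo. An efficient black-box reduction from online learning to multicalibration, and a new route to $\Phi$-regret minimization. arXiv:2604.19592, 2026.

\bibitem{FV} D.~Foster and R.~Vohra. Calibrated learning and correlated equilibrium. \textit{Games and Economic Behavior}, 21, 1997.

\bibitem{Garber} D.~Garber. Efficient online linear optimization with approximation algorithms. In \textit{NIPS}, 2017. Theorem numbers refer to arXiv:1709.03093.

\bibitem{Grunbaum} B.~Gr\"unbaum. Partitions of mass-distributions and of convex bodies by hyperplanes. \textit{Pacific Journal of Mathematics}, 10, 1960.

\bibitem{HHLL} E.~Hazan, W.~Hu, Y.~Li and Z.~Li. Online improper learning with an approximation oracle. In \textit{NeurIPS}, 2018. arXiv:1804.07837.

\bibitem{KKL} S.~Kakade, A.~Kalai and K.~Ligett. Playing games with approximation algorithms. \textit{SIAM Journal on Computing}, 39(3), 2009.

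\bibitem{KV05} A.~Kalai and S.~Vempala. Efficient algorithms for online decision problems. \textit{Journal of Computer and System Sciences}, 71(3), 2005.

\bibitem{NOR} A.~Nemirovski, S.~Onn and U.~G.~Rothblum. Accuracy certificates for computational problems with convex structure. \textit{Mathematics of Operations Research}, 35(1), 2010.

\bibitem{NRRX} G.~Noarov, R.~Ramalingam, A.~Roth and S.~Xie. High-dimensional prediction for sequential decision making. arXiv:2310.17651, 2023.

\bibitem{PR} C.~Papadimitriou and T.~Roughgarden. Computing correlated equilibria in multi-player games. \textit{Journal of the ACM}, 55(3), 2008.

\bibitem{Sion} M.~Sion. On general minimax theorems. \textit{Pacific Journal of Mathematics}, 8, 1958.

\bibitem{EVI} B.~H.~Zhang, I.~Anagnostides, E.~Tewolde, R.~E.~Berker, G.~Farina, V.~Conitzer and T.~Sandholm. Expected variational inequalities. arXiv:2502.18605, 2025.

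\bibitem{Zinkevich} M.~Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. In \textit{ICML}, 2003.

\end{thebibliography}

\end{document}
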